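# Optimal Polynomial-Time Out-of-Distribution Generalization Bounds via Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for out-of-distribution (OOD) generalization can guide model selection only if it can be computed. For this reason Zou et al. (2024) replace the robustness constant of a random ReLU network by the sharpness $\kappa$ of its minimum, which adds a term proportional to $\kappa r^2$ for shifts of size $r$. We determine how far any polynomial-time bound can reduce this term. For wide networks and every source input distribution $\mu$, the answer is $\kappa\,\mathcal E(\mu,r)$, where $\mathcal E$ is an explicit potential of $\mu$. Its order is $r^3$ for a point mass, $r^4$ on a circle, $r^5$ on a two-dimensional sphere, $r^6$ on spheres of fixed dimension at least four, and $r^8$ for uniform data in dimension $d$. We give an algorithm attaining this term. For shifts polynomially larger than $d^{-1/2}$, we prove under the non-uniform Exponential Time Hypothesis that it cannot be improved by any power of $d$, for any $\mu$. For the robustness constant itself, the optimal term is $\kappa r^3$ on every training set.

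## 1 Introduction

A model trained on one distribution is often used on a slightly different one. Methods designed for this situation do not reliably outperform empirical risk minimization (Gulrajani & Lopez-Paz, 2021). This makes it important to have guarantees that can be evaluated on a given trained model.

Classical bounds compare source and target through a divergence defined by the whole hypothesis class (Ben-David et al., 2010). Zou et al. (2024) instead use the algorithmic robustness of Xu & Mannor (2012). They partition the sample space into cells. Movement between cells is charged to a distance between histograms, and movement inside cells to a robustness constant $\epsilon$. Since $\epsilon$ is intractable, they bound it for random ReLU networks by the sharpness $\kappa$ times the square of a length measured inside a cell.

We ask how far this second step can be improved. With unlimited computation, the best bound is the worst-case target risk itself. The question is therefore how close an efficient bound can get to that risk.

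The answer depends on the geometry of the source distribution. A flat network is close to a quadratic near most source points, and a quadratic can be maximized efficiently. The network may also contain a cubic or quartic form, whose maximum is hard to approximate. Concentrated source distributions allow such a form to be hidden with less sharpness. We show that one potential of the source distribution governs both effects.

Our contributions are as follows.

- We give an efficient OOD bound whose sharpness term is $\kappa\,\mathcal E(\mu,r)$. It holds for all weights and labels, with a constant independent of dimension, width and sample size.
- We prove a matching lower bound for each source distribution separately. It is unconditional for local quadratic models. Under the non-uniform Exponential Time Hypothesis, it holds for all efficient bounds, even those allowed to lose a constant factor.
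- We show that for the robustness constant, the exponent $2$ can be raised to $3$ and no further. Bounding the target risk directly gives exponents up to $8$.

## 2 Preliminary

**Notations.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $\sigma(t)=\max(t,0)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The letter $C$ denotes an absolute constant that may change between lines. All parameters may vary with $d$, and "with high probability" means with probability $1-o(1)$ as $d\to\infty$. Algorithms use polynomially many bits of precision.

### 2.1 Problem formulation

We use the random ReLU network of Zou et al., with inputs rescaled from norm $\sqrt d$ to norm one:
$$f_w(x)=\sum_{i=1}^m w_i\,\sigma(a_i^\top x),\qquad a_i\overset{\text{iid}}{\sim}\mathrm{Unif}(\sqrt d\,\mathbb S).$$
Write $A=(a_1,\dots,a_m)$. The source distribution $\mathcal D_S$ on $\mathbb S\times\mathbb R$ has input marginal $\mu$ and square-integrable labels. It may be the empirical distribution of a training set. The source risk is $\mathcal L_S(w)=\mathbb E(f_w(x)-y)^2$.

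A *shift of size $r$* moves each input by an angle at most $r$ and keeps its label. The points reachable from $x$ are
$$\gamma_{x,e}(\theta)=x\cos\theta+e\sin\theta,\qquad 0\le\theta\le r,\quad e\in\mathbb S\cap x^\perp .$$
Maxima over $\theta,e$ always refer to this range. The largest target risk over such shifts is
$$\mathcal R(w)^2=\mathbb E_{\mathcal D_S}\max_{\theta,e}\big(f_w(\gamma_{x,e}(\theta))-y\big)^2 .$$
Throughout, the width is a sufficiently large polynomial:
$$0<r\le \tfrac12,\qquad d^6r^{-12}\le m\le d^{O(1)}. \tag{1}$$

### 2.2 Sharpness and efficient bounds

**Definition 2.1** (Sharpness; Petzka et al., 2021). $\kappa(w)=\|w\|^2\operatorname{tr}\nabla^2\mathcal L_S(w)$.

**Definition 2.2** (Price). A bound $B$ has *price* $\mathcal P$ if, for some constant $\Gamma\ge1$ and all $w$,
$$\mathcal R(w)\le B(w)\le\Gamma\,\mathcal R(w)+\sqrt{\kappa(w)\,\mathcal P}. \tag{2}$$

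Thus $B^2$ exceeds a constant multiple of the worst target risk by at most $2\kappa\mathcal P$. A valid bound of the form $B^2=\mathcal L_S+C\kappa r^2$ has price $Cr^2$. This is the dependence on sharpness and length in Theorem 3.4 of Zou et al.

Our computational lower bound uses the non-uniform Exponential Time Hypothesis (Impagliazzo et al., 2001) and one published reduction.

**Assumption 2.3.** 3-SAT with $N$ variables and $O(N)$ clauses has no circuits of size $2^{o(N)}$.

**Proposition 2.4** (Barak et al., 2012, building on Harrow & Montanaro, 2013). *For every constant $\Gamma$, this 3-SAT problem reduces in time $2^{\sqrt N\,\mathrm{polylog}N}$ to approximating the norm $\|M\|_{2\to4}=\max_{\|u\|=1}\|Mu\|_4$ of a square matrix within a factor $\Gamma$.*

## 3 Main Results

We first give the improved bound, then show that it is optimal, and finally evaluate it on examples. Both theorems involve the quantity
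$$\boxed{\ \mathcal E(\mu,r)=r^8+r^6\,\max_{v\in\mathbb S}\int\frac{(v^\top x)^2}{\big(r^2+1-(v^\top x)^2\big)^{3/2}}\,d\mu(x).\ } \tag{3}$$
Near $\pm v$, the integrand is the inverse cube of the distance, cut off at scale $r$. Always $r^8\le\mathcal E\le2r^3$.

### 3.1 An Efficient OOD Generalization Bound

Draw independent $\xi_i\sim\chi_d$, and set $g_i=\xi_ia_i/\sqrt d$ and $\tilde w_i=w_i\sqrt d/\xi_i$. Then the $g_i$ are standard Gaussian and $f_w(x)=\sum_i\tilde w_i\sigma(g_i^\top x)$. Split the activation as
$$\sigma=\sigma_{\rm lo}+\sigma_{\rm hi},\qquad \sigma_{\rm lo}(t)=\frac t2+\frac{1+t^2}{\sqrt{8\pi}} .$$
Define the smoothing operator $Th(t)=\mathbb E\,h\big(e^{-r^2}t+\sqrt{1-e^{-2r^2}}\,\zeta\big)$ with $\zeta\sim N(0,1)$, and put
$$\tilde\sigma=(2T-T^2)\sigma_{\rm hi},\qquad F_0(x)=\sum_i\tilde w_i\sigma_{\rm lo}(g_i^\top x),\qquad F(x)=\sum_i\tilde w_i\tilde\sigma(g_i^\top x).$$
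Our local model keeps the quadratic $F_0$ and expands $F$ to second order along the sphere:
$$Q_x(\theta,e)=F_0(\gamma_{x,e}(\theta))+F(x)+\theta\,e^\top\nabla F(x)+\frac{\theta^2}2\Big(e^\top\nabla^2F(x)\,e-x^\top\nabla F(x)\Big).$$
Define the score $S_w(x,y)=\max_{\theta,e}|Q_x(\theta,e)-y|$ and the estimate $\widehat{\mathcal R}(w)^2=\mathbb E_{\mathcal D_S}S_w^2$.

**Theorem 3.1.** *For every $\mu$, with high probability, all $w$ satisfy*
$$\Big\|\max_{\theta,e}\big|f_w(\gamma_{x,e}(\theta))-Q_x(\theta,e)\big|\Big\|_\mu^2\le C\kappa(w)\,\mathcal E(\mu,r). \tag{4}$$
*Consequently, for all labels,*
$$\big|\mathcal R(w)-\widehat{\mathcal R}(w)\big|\le\sqrt{C\kappa(w)\,\mathcal E(\mu,r)}.$$
*Each score is computable in polynomial time. For a source with polynomial-size support, this gives a polynomial-time bound of price $C\mathcal E(\mu,r)$.*

*Remark.* For a general source, $\widehat{\mathcal R}$ can be estimated from $n$ held-out samples. Truncate the loss at a level $b$, so that it is bounded as in Zou et al. By (4) and Hoeffding's inequality, with probability at least $1-\delta$ over these samples, every shift of size $r$ has truncated target risk $\mathcal L_T$ satisfying
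$$\sqrt{\mathcal L_T(w)}\le\Big(\frac1n\sum_{j=1}^n\min\{S_w(x_j,y_j)^2,b\}+b\sqrt{\frac{\ln(1/\delta)}{2n}}\Big)^{1/2}+\sqrt{C\kappa(w)\mathcal E(\mu,r)} .$$

The proof is in Appendix B. At a single point, the squared error of the local model is of order at most $\kappa r^3$. The further gain comes from the near-orthogonality of the errors at distant points, viewed as linear functions of $w$. A network of given sharpness cannot make them all large.

### 3.2 Optimality for Every Source Distribution

**Theorem 3.2.** *Fix $c_0,\eta>0$ and suppose $r\ge d^{-1/2+c_0}$. Let $\mu=\mu_d$ be any sequence of input distributions.*

*(i) With high probability there is $w\ne0$ such that every family of polynomials $q_x(e)$ of degree at most two satisfies*
$$\Big\|\max_e\big|f_w(\gamma_{x,e}(r))-q_x(e)\big|\Big\|_\mu^2\ge d^{-\eta}\kappa(w)\,\mathcal E(\mu,r).$$

*(ii) Under Assumption 2.3, no polynomial-size circuits compute a bound of price $d^{-\eta}\mathcal E(\mu,r)$ for all large $d$, with probability over $A$ bounded away from zero. This holds even if the circuit depends arbitrarily on $\mu,r,A$, and (2) is required only for the labels $y=f_w(x)$.*

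*Remark.* Polynomial-size circuits cover bounded-error randomized algorithms with sample access to $\mu$. In part (ii), $w$ is a global minimizer with zero source risk. If $\mu$ has full support, it is almost surely the only minimizer, since ReLU features with distinct kink hyperplanes are linearly independent. In that case, selecting the flattest minimum does not avoid the lower bound.

We next consider the robustness constant. For a training set $(x_j,y_j)_{j\le n}$, let
$$\epsilon_r(w)=\max_j\max_{\theta,e}\Big|\big(f_w(\gamma_{x_j,e}(\theta))-y_j\big)^2-\big(f_w(x_j)-y_j\big)^2\Big|.$$
This is the constant used by Zou et al. when the cell of each training point consists of its shifts of size $r$.

**Corollary 3.3.** *Fix any $n\le d^{O(1)}$ training inputs. With high probability, for all labels and all interpolating $w$, the quantity $\sqrt{\epsilon_r(w)}$ has a polynomial-time bound of price $Cr^3$. Under the hypotheses of Theorem 3.2(ii), it has none of price $d^{-\eta}r^3$.*

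Both proofs are in Appendix C.

### 3.3 Case Study

**Example 3.4** (Intrinsic dimension). For $r\ge d^{-1/2}$, the potential has the following orders.

| Source inputs | $\mathcal E(\mu,r)$ |
|---|---|
| One point | $r^3$ |
| Uniform on $K$ orthonormal points | $r^3/K+r^8$ |
| Uniform on a great circle | $r^4$ |
| Uniform on a great 2-sphere | $r^5$ |
| Uniform on a great 3-sphere | $r^6\log(1/r)$ |
| Uniform on a great $D$-sphere, fixed $D\ge4$ | $r^6$ |
| Uniform on $\mathbb S$ | $r^8$ |

The exponent $6$ comes from cubic forms. The exponent $8$ appears because ReLU has no Hermite component of degree three, so that for uniform inputs the obstruction is quartic.

**Example 3.5** (The flattest interpolant). Take $n\to\infty$ orthonormal inputs with balanced labels $\pm1$. The flattest interpolant has $\kappa\asymp n$. A term $\kappa r^2$ therefore vanishes only when $r\ll n^{-1/2}$. Corollary 3.3 computes $\sqrt{\epsilon_r}$ to vanishing error when $r\ll n^{-1/3}$. Theorem 3.1 computes $\mathcal R$ to vanishing error when $r\ll n^{-1/8}$.

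The calculations are in Appendix D.

## 4 Related Work

Petzka et al. (2021) relate sharpness to robustness in feature space, and Zou et al. (2024) carry the idea to OOD bounds. Walter et al. (2025) derive pointwise adversarial bounds with a leading term of order $\kappa r^2$. Opazo (2026) shows that certificates using curvature alone can miss a first-order term. Local quadratic models and curvature certificates appear in Moosavi-Dezfooli et al. (2019) and Singla & Feizi (2020). Sinha et al. (2018) certify distributional robustness for smooth losses, and Bartl et al. (2021) expand the robust risk to first order. What Theorem 3.1 adds is a dimension-free error bound for a nonsmooth network that is optimal for each source distribution. Inequality (4) is analogous to the trace inequalities of potential theory (Adams & Hedberg, 1996). Its proof uses the Hermite description of neural kernels (Daniely et al., 2016).

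Verifying ReLU networks is hard in the worst case (Katz et al., 2017; Weng et al., 2018). Hardness persists after random parameter noise (Soltanalian, 2026) and for Lipschitz constants of convex networks (Dewasurendra & Jayawardhana, 2026). Goldwasser et al. (2022) obstruct certification through undetectable backdoors, including in random feature models. The link between adversarial robustness and polynomial optimization, which our reduction also uses, is developed by Awasthi et al. (2019). These works do not determine the attainable accuracy in terms of sharpness and the source distribution. Theorem 3.2 does so with the input distribution prescribed and the first layer drawn at random.

## 5 Conclusion

For wide random ReLU networks with square loss, the term $\kappa r^2$ in sharpness-based OOD bounds can be reduced to $\kappa\mathcal E(\mu,r)$. Under Assumption 2.3, this is optimal for every source distribution up to arbitrarily small powers of $d$. The lower bound is worst-case over minimizers and requires $r\ge d^{-1/2+c_0}$. We have not determined the optimal price for smaller shifts or for networks narrower than (1).

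## A Notations and Definitions

**Sharpness.** The trace $\operatorname{tr}\nabla^2\mathcal L_S=\sum_i2\int\sigma(a_i^\top x)^2d\mu$ is a sum of independent terms with mean one and second moment at most six. It is therefore $(1+o(1))m$ with high probability. Also, with high probability, every $\xi_i$ lies in $[\sqrt d/2,2\sqrt d]$. We work on these events, where
$$\kappa(w)=(1+o(1))\,m\|w\|^2\asymp m\|\tilde w\|^2\quad\text{for all }w. \tag{5}$$

**Hermite polynomials.** Let $g\sim N(0,I_d)$, and let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. For $x,z\in\mathbb S$,
$$\mathbb E\,h_j(g^\top x)h_l(g^\top z)=\mathbf 1_{j=l}\,(x^\top z)^j,\qquad Th_j=e^{-jr^2}h_j. \tag{6}$$
The function $\sigma_{\rm lo}$ is the Hermite projection of $\sigma$ onto degrees at most two. The remaining coefficients (Daniely et al., 2016) are given by
$$\sigma_{\rm hi}=\sum_{j\ge4\text{ even}}\beta_jh_j,\qquad \beta_j^2=\frac{((j-3)!!)^2}{2\pi\,j!}\le Cj^{-5/2}.$$
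Set $\beta_j=0$ for odd $j\ge5$. Then $\sigma_{\rm hi}-\tilde\sigma$ has coefficients $\beta_j(1-e^{-jr^2})^2$, and $\tilde\sigma$ has coefficients $\beta_j\lambda_j$ with $0\le\lambda_j\le\min\{1,2e^{-jr^2}\}$.

**The potential.** Write
$$\delta(c)=\sqrt{r^2+1-c^2},\qquad\Psi(c)=c^2\delta(c)^{-3},\qquad U=\max_{v\in\mathbb S}\int\Psi(v^\top x)\,d\mu .$$
Thus $\mathcal E=r^6(U+r^2)$.

**Lemma A.1.** *If a measurable map $x\mapsto x'$ moves each point by an angle at most $r$, then*
$$\max_{v\in\mathbb S}\int\Psi(v^\top x')\,d\mu\le C(U+r^2),\qquad \Big\|\int x'x'^\top d\mu\Big\|\le C(U+r^2).$$

*Proof.* Put $c=v^\top x$ and $c'=v^\top x'$. The quantity $\sqrt{1-c^2}$ is the distance from $x$ to the line $\mathbb Rv$, so $\delta(c)\le\delta(c')+r\le2\delta(c')$. Also $c'^2\le2c^2+2r^2$. The term $r^2\delta(c)^{-3}$ is at most $C\Psi(c)$ when $c^2\ge1/2$, and at most $Cr^2$ otherwise. Hence $\Psi(c')\le C(\Psi(c)+r^2)$, which gives the first bound. The second follows from $c'^2\le C\Psi(c')$. ∎

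## B Proof of Theorem 3.1

Let $D_{x,e}(\theta;g)=\partial_\theta^3\,\tilde\sigma(g^\top\gamma_{x,e}(\theta))$. By Taylor's formula,
$$f_w(\gamma_{x,e}(\theta))-Q_x(\theta,e)=\sum_i\tilde w_i\,\psi_{x,\theta,e}(g_i),$$
where
$$\psi_{x,\theta,e}(g)=(\sigma_{\rm hi}-\tilde\sigma)\big(g^\top\gamma_{x,e}(\theta)\big)+\frac{\theta^3}2\int_0^1(1-t)^2D_{x,e}(t\theta;g)\,dt. \tag{7}$$

For a measurable family $(u_x)$ of square-integrable functions of $g$, define
$$\mathcal N(u)^2=\sup_{\|\alpha\|_\mu\le1}\mathbb E\Big(\int\alpha(x)u_x(g)\,d\mu(x)\Big)^2 .$$
The functional $\mathcal N$ satisfies the triangle inequality. Schur's test gives
$$\mathcal N(u)^2\le\sup_x\int|\mathbb E\,u_xu_z|\,d\mu(z). \tag{8}$$

**Lemma B.1.** *For every measurable choice $(\theta_x,e_x)$, the family $\psi_x=\psi_{x,\theta_x,e_x}$ satisfies $\mathcal N(\psi)^2\le C\mathcal E$.*

*Proof.* Abbreviate $\gamma_x=\gamma_{x,e_x}$. We use $|c|\le e^{-(1-c^2)/2}$ and
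$$\sum_{j\ge1}j^ae^{-ju}\le Cu^{-a-1}\qquad(\tfrac12\le a\le4,\ 0<u\le1).$$

**1) Smoothing error.** Let $c=\gamma_x(\theta_x)^\top\gamma_z(\theta_z)$. By (6), the inner product of the first terms of (7) at $x$ and $z$ is
$$\sum_{j\ge4}\beta_j^2(1-e^{-jr^2})^4c^j .$$
Its absolute value is at most $Cc^2\sum_jj^{-5/2}\min(1,jr^2)^4\le Cc^2r^3$. It is also at most
$$Cr^6c^2\sum_{j\ge4}j^{1/2}|c|^{j-2}\le Cr^6c^2(1-c^2)^{-3/2}.$$
Together these give the bound $Cr^6\Psi(c)$. By (8) and Lemma A.1, this family has $\mathcal N^2\le C\mathcal E$.

Since $\theta_x\le r$, it remains to show, for each fixed $t\in[0,1]$, that the family $D_{x,e_x}(t\theta_x;\cdot)$ has $\mathcal N^2\le C(U+r^2)$. We split it by Hermite degree.

**2) Degrees at least eight.** Let $\mathcal K(c)=\sum_{j\ge8}\beta_j^2\lambda_j^2c^j$. The relevant inner product is $\partial_a^3\partial_b^3\mathcal K(c(a,b))$, where $c(a,b)=\gamma_x(a)^\top\gamma_z(b)$, evaluated at $a=t\theta_x$ and $b=t\theta_z$. The exponential decay of $\lambda_j$ justifies termwise differentiation. For $1\le l\le6$,
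$$|\mathcal K^{(l)}(c)|\le Cc^2\sum_{j\ge8}j^{\max(l,3)-5/2}e^{-jr^2}|c|^{j-8}\le Cc^2\,\delta(c)^{3-2\max(l,3)}.$$

Every partial derivative of $c(a,b)$ is an inner product of unit vectors, so it has absolute value at most one. The two first derivatives are also at most $\sqrt{1-c^2}\le\delta(c)$ in absolute value, because a curve on $\mathbb S$ is orthogonal to its velocity.

The chain rule has one term for each partition of the six differentiations. A partition into $l$ blocks has at least $\max(2l-6,0)$ singletons. Its term is therefore at most
$$Cc^2\,\delta(c)^{3-2\max(l,3)}\,\delta(c)^{\max(2l-6,0)}=C\Psi(c).$$
Now apply (8) and Lemma A.1.

**3) Degrees four and six.** By (6), the map $h_j(g^\top x)\mapsto x^{\otimes j}$ extends to a linear isometry. The third derivative of $\gamma_x^{\otimes j}$ is a sum of $j^3$ tensors. Since $j\ge4$, each has an undifferentiated factor. After a permutation independent of $x$, each thus has the form $x'\otimes Y_x$, with $x'=\gamma_x(t\theta_x)$ and $\|Y_x\|=1$. Summing over the coordinates $l$ of $Y_x$,
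$$\Big\|\int\alpha(x)\,x'\otimes Y_x\,d\mu\Big\|^2=\sum_l\Big\|\int\alpha(x)Y_{x,l}\,x'\,d\mu\Big\|^2\le\Big\|\int x'x'^\top d\mu\Big\|\,\|\alpha\|_\mu^2 .$$
Lemma A.1 completes the proof. ∎

**Lemma B.2.** *With high probability, every pair $\psi,\psi'$ of functions of the form (7) satisfies*
$$\Big|\frac1m\sum_i\psi(g_i)\psi'(g_i)-\mathbb E\psi\psi'\Big|\le r^8 .$$

*Proof.* Both $T$ and $T^2$ smooth at a scale comparable to $r$. Hence
$$|(\sigma_{\rm hi}-\tilde\sigma)(t)|\le Cr(1+t^2),\quad|\tilde\sigma'(t)|\le C(1+|t|),\quad|\tilde\sigma''|\le C/r,\quad|\tilde\sigma'''|\le C/r^2 .$$
The Taylor remainder is at most $r^2$ times the largest second derivative along the curve, so $|\psi(g)|\le Cr(1+\|g\|^2)$. Written as a difference between the activation and its local model, $\psi(g)$ is also $Cr^{-2}(1+\|g\|)^3$-Lipschitz in $(x,\theta,e)$.

Truncate to $\|g\|\le2\sqrt d$. With high probability this affects no $g_i$, and it changes the expectations by $e^{-\Omega(d)}$. The truncated products are bounded by $Cr^2d^2$. Apply Hoeffding's inequality on an $m^{-2}$-net of the parameter pairs, which has at most $m^{Cd}$ elements. The uniform deviation is at most $Cr^2d^2\sqrt{d\log m/m}$, which is $o(r^8)$ by (1). ∎

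**Proof of the inequalities.** Given $w$, choose $(\theta_x,e_x)$ measurably to attain the maximum in (4). By duality and Cauchy–Schwarz, the left side of (4) is at most
$$m\|\tilde w\|^2\sup_{\|\alpha\|_\mu\le1}\frac1m\sum_i\Big(\int\alpha(x)\psi_x(g_i)\,d\mu\Big)^2\le m\|\tilde w\|^2\big(\mathcal N(\psi)^2+r^8\big). \tag{9}$$
The last step expands the square and uses Lemma B.2 with $\int|\alpha|\,d\mu\le1$. Lemma B.1 and (5) give (4). The bound on $|\mathcal R-\widehat{\mathcal R}|$ follows from the triangle inequality in $L^2(\mathcal D_S)$.

**Computation.** For fixed $\theta$, the function $Q_x(\theta,\cdot)$ is quadratic on the unit sphere of $x^\perp$. Finding its maximum and minimum is a trust-region problem, solvable in polynomial time (Vavasis, 1991). The model is $d^{O(1)}\sqrt\kappa$-Lipschitz in $\theta$. A polynomial grid therefore computes the score to accuracy $r^4\sqrt\kappa$, which the stated error absorbs.

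For finitely supported $\mu$, the potential is computable within a constant factor:
$$U\asymp\Big\|\int xx^\top d\mu\Big\|+\max_{v\in\operatorname{supp}\mu}\int\Psi(v^\top x)\,d\mu .$$
The right side is at most $CU$. Conversely, given $v$, let $v'$ be a nearest support point in the metric $\sin\angle$ on lines. Every support point is at most twice as far from $v'$ as from $v$. Points within distance $1/4$ of $v$ thus satisfy $\Psi(v^\top x)\le C\Psi(v'^\top x)$, and all others satisfy $\Psi(v^\top x)\le C(v^\top x)^2$. Adding the resulting error bound to $\widehat{\mathcal R}$ gives (2) with $\Gamma=1$ and $\mathcal P=C\mathcal E$. ∎

## C Proof of the Lower Bounds

For a subspace $V$ with a fixed orthonormal basis, let $u_V$ denote the projection of $u$ onto $V$. A *normalized form* of degree $q$ is a homogeneous multilinear polynomial $P(u)$ in the coordinates of $u_V$ whose coefficient vector has norm one. It satisfies $\mathbb EP(g)^2=1$ and
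$$|P(u)|\le\|u_V\|^q,\qquad |P(u)-P(u')|\le q\max(\|u_V\|,\|u'_V\|)^{q-1}\|u_V-u'_V\|. \tag{10}$$
Write $\|P\|_\infty=\max_{\mathbb S}|P|$. For $v\in\mathbb S$ and $0<s\le1$, define
$$\phi_s(x)=\frac{s^{3/2}\,v^\top x}{\big(s^2+1-(v^\top x)^2\big)^{3/2}} .$$

**Lemma C.1.** *Let $P$ be a normalized form on $V\subset v^\perp$, and let $x\in\mathbb S$.*

*(a) If $q=4$ and $W(g)=-\sqrt{2\pi}\,P(g)$, then $\mathbb E\,W(g)\sigma(g^\top x)=P(x)$.*

*(b) If $q=3$ and $W(g)=-\sqrt{2\pi}\,s^{-3/2}\,t\,e^{-t^2/2s^2}P(g)$ with $t=g^\top v$, then $\mathbb E\,W(g)\sigma(g^\top x)=\phi_s(x)P(x)$.*

*In both cases $\mathbb EW^2\le2\pi$.*

*Proof.* For a unit vector $u$, multilinearity gives
$$\mathbb E\,P(g)e^{\lambda g^\top u-\lambda^2/2}=\mathbb EP(g+\lambda u)=\lambda^qP(u).$$
Hence $\mathbb E[P(g)\mid g^\top u]=P(u)\mathrm{He}_q(g^\top u)$. Two integrations by parts yield, for $\tau>0$,
$$\mathbb E\,P(g)\sigma(b+\tau g^\top u)=\frac{\tau P(u)}{\sqrt{2\pi}}\,\mathrm{He}_{q-2}(-b/\tau)\,e^{-b^2/2\tau^2}. \tag{11}$$
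Part (a) is the case $b=0$, $\tau=1$.

For (b), write $x=cv+\tau u$ with $u\in\mathbb S\cap v^\perp$ and $\tau=\sqrt{1-c^2}$. The case $\tau=0$ follows by continuity. Condition on $t$ and apply (11) in $v^\perp$ with $b=ct$. The expectation becomes
$$\frac{cP(x)}{s^{3/2}\tau^3}\,\mathbb E\Big[t^2e^{-t^2/2s^2-c^2t^2/2\tau^2}\Big]=\frac{cP(x)}{s^{3/2}\tau^3}\,(s^{-2}+\tau^{-2})^{-3/2}=\phi_s(x)P(x).$$
Finally, $\mathbb EW^2$ equals $2\pi$ in (a) and $2\pi(s^2+2)^{-3/2}$ in (b). ∎

From now on, $d$ is large and
$$L=d^{\min(c_0/2,\ \eta/14)},\qquad k=\lfloor L\rfloor .$$
Since $r\le1/2$ forces $c_0<1/2$, we have $L\le d^{1/4}$.

**Lemma C.2.** *There are a degree $q\in\{3,4\}$, a function $\phi$ with $|\phi|\le d$, and a $k$-dimensional subspace $V$ with the following properties. Put $Z=\|\phi\|_\mu\sin^qr$ and $G=\{x:\|x_V\|\le r/L\}$.*

*(a) $Z^2\ge\mathcal E/L^7$ and $\mu(G^c)\le e^{-\Omega(k)}$.*

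*(b) With high probability there is a linear map $P\mapsto w$ such that every normalized form of degree $q$ on $V$ satisfies $\kappa(w)\le L^5$ and*
$$\Big\|\max_{\theta,e}\big|f_w(\gamma_{x,e}(\theta))-\phi(x)\,P(e)\sin^q\theta\big|\Big\|_\mu\le CZ/L. \tag{12}$$

*Proof.* **1) Choice of scale.** Let $v$ attain $U$. If $U<L^6r^2$, take $q=4$ and $\phi=1$. Then $\mathcal E\le2L^6r^8$, so $Z^2\ge\mathcal E/L^7$.

Otherwise take $q=3$. Since $r^{-3}\ge U\ge L^6r^2$, we have $Lr\le1$. Given $x$, put $c=v^\top x$, and let $s$ be the smallest power of two that is at least $\max(\sqrt{1-c^2},Lr)$. Then $s\in[Lr,1]$ and $s\le2L\delta(c)$, so
$$\phi_s(x)^2\ge\frac{c^2}{8s^3}\ge\frac{\Psi(c)}{64L^3}.$$
There are $O(\log d)$ powers of two in $[Lr,1]$. One of them therefore satisfies
$$\|\phi_s\|_\mu^2\ge U/L^4\ge L^2r^2. \tag{13}$$
Take $\phi=\phi_s$. Then $|\phi|\le s^{-3/2}\le d$. Since $\mathcal E\le2r^6U$, again $Z^2\ge\mathcal E/L^7$.

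**2) Choice of subspace.** For a uniformly random $k$-dimensional $V\subset v^\perp$ and any fixed $x$, the probability that $\|x_V\|^2>4k/d$ is $e^{-\Omega(k)}$. Also $4k/d\le r^2/L^2$, because $dr^2\ge d^{2c_0}\ge L^4$. Averaging over $\mu$ gives a subspace satisfying (a).

Since $Z$ is at least an inverse polynomial in $d$, the restriction to $G^c$ of any polynomially bounded function has norm $o(Z/L)$.

**3) Infinite width.** Let $f=\phi P$, $x\in G$ and $x'=\gamma_{x,e}(\theta)$. We have $\|x'_V-e_V\sin\theta\|\le r/L$, and both vectors have norm at most $2r$. By (10),
$$|f(x')-\phi(x)P(e)\sin^q\theta|\le Cr^q\big(|\phi(x)|/L+|\phi(x')-\phi(x)|\big).$$

The last difference vanishes when $q=4$. When $q=3$, write $\phi=c\,\omega$ with $c=v^\top x$ and $\omega=s^{3/2}(s^2+1-c^2)^{-3/2}$. Moving from $x$ to $x'$ changes $c$ by at most $r$. It changes $\omega$ by a factor $1+O(1/L)$, since $r\le s/L$. Moreover $\omega\le2|\phi|$ if $|c|\ge1/2$, and $\omega\le2$ otherwise. Hence
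$$|\phi(x')-\phi(x)|\le C|\phi(x)|/L+Cr .$$
By (13), $r\le\|\phi\|_\mu/L$. This proves (12) with $f$ in place of $f_w$.

**4) Finite width.** Set $\tilde w_i=W(g_i)/m$, with $W$ from Lemma C.1. This is linear in $P$. For each monomial, $\mathbb E\,m\|\tilde w\|^2\le2\pi$. Symmetrization and contraction give
$$\mathbb E\sup_{\mathbb S}|f_w-f|\le4\sqrt{\mathbb E[W^2\|g\|^2]/m}\le C\sqrt{d/m}.$$
Here the event $\|g\|>2\sqrt d$ contributes negligibly, because $|W|\le Cd(1+\|g\|)^4$.

There are at most $k^4$ monomials. By Markov's inequality, with high probability the sum of their values of $m\|\tilde w\|^2$ is at most $L^{9/2}$, and the sum of their uniform errors is at most $L^5\sqrt{d/m}$. By linearity, Cauchy–Schwarz and (5), every normalized $P$ then satisfies $\kappa(w)\le L^5$ and
$$\sup_{\mathbb S}|f_w-f|\le L^5\sqrt{d/m}\le r^6L^{-5}\le Z/L .$$
The last two steps use (1), $L\le d^{1/4}$ and $Z\ge r^4L^{-7/2}$. ∎

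### C.1 Proof of Theorem 3.2

For the networks in Lemma C.2,
$$\sqrt{d^{-\eta}\kappa(w)\mathcal E}\le d^{-\eta/2}L^6Z\le Z/L. \tag{14}$$
For $x\in G$, let $O_x$ be the planar rotation taking $x_{V^\perp}/\|x_{V^\perp}\|$ to $x$. It maps $V$ into $x^\perp$, and $\|O_x-I\|\le2\|x_V\|\le1/L$.

**Part (i).** Let $P$ be the product of the first $q$ coordinates of $V$. For $x\in G$ and signs $\varepsilon\in\{\pm1\}^q$ in these coordinates, put $e_\varepsilon=O_x\varepsilon/\sqrt q$.

Average over $\varepsilon$ with weight $\varepsilon_1\cdots\varepsilon_q$. The average of $q_x(e_\varepsilon)$ is zero, since $q\ge3$. The average of $P(e_\varepsilon)$ is $q^{-q/2}+O(1/L)$. By (12), the norm in part (i) is at least $Z/16-CZ/L$. This exceeds $Z/L$, and (14) finishes the proof.

**Part (ii).** By (10) and the rotation $O_x$, every $x\in G$ satisfies
$$\|P\|_\infty-C/L\le\max_{e\in\mathbb S\cap x^\perp}|P(e)|\le\|P\|_\infty .$$
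Take the labels $y=f_w(x)$. Applying (12), including at $\theta=0$, gives
$$\big|\mathcal R(w)/Z-\|P\|_\infty\big|\le C/L. \tag{15}$$

Suppose the circuits in part (ii) exist. For each large $d$, their success event has probability bounded away from zero, so it intersects the event of Lemma C.2(b). Fix an outcome in the intersection. Hard-wire the circuit $B$, the number $Z$ and the linear map $P\mapsto w$. By (2), (14) and (15), the resulting polynomial-size circuit satisfies, for every normalized $P$,
$$\|P\|_\infty-C/L\le B(w)/Z\le\Gamma\|P\|_\infty+C\Gamma/L. \tag{16}$$

Given a nonzero $t\times t$ matrix $M$, form the multilinear cubic
$$P_0(u,u',u'')=\sum_{i=1}^t(Mu)_i(Mu')_i\,u''_i .$$
By Cauchy–Schwarz, its maximum over three unit vectors is $\|M\|_{2\to4}^2$. Hence $\|P_0\|_\infty=3^{-3/2}\|M\|_{2\to4}^2$. For complex $M$, take the real part, in twice as many real variables. If $q=4$, multiply by one new variable, which multiplies the maximum by $3\sqrt3/16$. Normalize the coefficients to obtain $P$.

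The form $P$ has $O(t)$ variables and $O(t^3)$ monomials. Evaluating it on a vector supported on its largest monomial shows that $\|P\|_\infty\ge t^{-3/2}/C$. Choose $d$ polynomial in $t$ with $L\ge t^2$. Then $P$ fits in $V$, and for large $t$, (16) gives
$$\tfrac12\|P\|_\infty\le B(w)/Z\le2\Gamma\|P\|_\infty .$$
So polynomial-size circuits approximate $\|M\|_{2\to4}$ within a constant factor. By Proposition 2.4, this contradicts Assumption 2.3. ∎

### C.2 Proof of Corollary 3.3

For an interpolant, $\sqrt{\epsilon_r}=\max_j\max_{\theta,e}|f_w(\gamma_{x_j,e}(\theta))-y_j|$. The event of Lemma B.2 does not depend on $\mu$. We may therefore apply (9) to all the point masses at $x_j$ at once, each with $\mathcal E\le2r^3$. Together with (5), this gives
$$\big|\sqrt{\epsilon_r}-\max_jS_w(x_j,y_j)\big|\le\sqrt{C\kappa r^3}.$$

For the lower bound, repeat Lemma C.2 and part (ii) with the norm $\max_j|\cdot(x_j)|$ in place of $\|\cdot\|_\mu$, and with $U=r^{-3}$. In Step 1, take $v=x_1$ and, in the cubic case, $s=Lr$. Then $\phi_s(x_1)^2=U/L^3$, which gives (13). In Step 2, a union bound places all $n$ inputs in $G$. The remaining steps use only pointwise estimates and the triangle inequality. ∎

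## D Case Study

For $K$ orthonormal points, $\Psi(c)\le c^2r^{-3}$ and $\sum_j(v^\top x_j)^2\le1$. Thus $U\le r^{-3}/K$, with equality at $v=x_1$.

For a great $D$-sphere, the maximizing $v$ lies on that sphere, because $\Psi$ increases with $|c|$. Polar coordinates give $U\asymp\int_0^1\theta^{D-1}(r+\theta)^{-3}d\theta$, with constants depending on $D$. This has order $r^{D-3}$ for $D<3$, order $\log(1/r)$ for $D=3$, and order one for $D>3$.

For uniform inputs on $\mathbb S$, the variable $v^\top x$ has density proportional to $(1-c^2)^{(d-3)/2}$. Hence $U\asymp1/d\le r^2$.

In Example 3.5, the expected matrix $m^{-1}\sum_i\sigma(a_i^\top x_j)\sigma(a_i^\top x_l)$, indexed by $j,l$, is
$$\frac1{2\pi}\mathbf 1\mathbf 1^\top+\frac{\pi-1}{2\pi}I .$$
The mean squared Frobenius deviation from it is $O(n^2/m)=o(1)$. Since $y\perp\mathbf 1$, the minimum-norm interpolant has $m\|w\|^2=(1+o(1))\,2\pi n/(\pi-1)$. The Hessian does not depend on $w$, so this interpolant is the flattest one, and (5) gives $\kappa\asymp n$.
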